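# Polynomial-Time Approximation of the Bayesian Score of Bounded In-Degree Belief Networks with Few Hidden Variables, on Data Drawn from the Prior

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the cost of Bayesian learning when a belief network contains hidden variables. The central quantity is the score $P(D\mid B_S)$ of a structure $B_S$ on a database $D$ of $m$ cases.

Cooper [7] computed this score exactly by grouping the cases that agree on the Markov blanket of a hidden variable. His running time is polynomial in $m$, but its degree is proportional to the number $u$ of groups. The number $u$ can grow exponentially with the number $n$ of variables, and when all cases differ the method reduces to exhaustive enumeration. Cooper asked how to handle several hidden variables efficiently, how to decide where they belong, and how to choose their numbers of values.

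We analyze a randomized method whose polynomial degree depends on neither $u$ nor $n$. We assume a given node order, at most $d$ parents and $r$ values per variable, at most $t$ hidden variables, and Cooper's uniform prior on the conditional probabilities. Errors are averaged over databases generated by the Bayesian model itself. We prove three results.

1. **A given structure.** For every $n$ and $m$, the score can be estimated with mean relative error $\varepsilon$ in
$$n^5\,m^{Ct}\exp\big(Ct\log^2(t/\varepsilon)\big)$$
operations, where $C$ depends only on $d$ and $r$. Markov blankets may be large and may overlap, and the parameters need not be identifiable.

2. **An unknown structure.** Let the parent sets have arbitrary independent priors, and let $n\le m^a$ for any fixed $a$. The posterior over all structures can be sampled with mean total variation error $\varepsilon$ in $m^C\exp(C\log^2(1/\varepsilon))$ operations, where $C$ depends only on $a,t,d,r$. Within the same bound we can estimate the posterior over the number (at most $t$), positions and numbers of values (at most $r$) of the hidden variables.

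3. **Arbitrary databases.** Some restriction on the data is needed. In the worst case it is NP-hard to approximate the score within a factor of 2, even when $t=1$ and $d=r=2$.

To our knowledge, these are the first polynomial-time guarantees for this score and this posterior that allow the Markov blankets of the hidden variables to grow without bound. The constants are large, and we make no claim of practical speed.

The method is an ordinary particle filter that advances through the *variables*, keeping all the cases in view. It never revises a parameter after drawing it, so one might expect it to need exponentially many particles. We show that the number it needs is controlled by how much the hidden values would add to what the observed values already say about the network. Most of the paper is devoted to bounding that amount.

## 2. Background on Belief Networks

A belief network on $x_1,\dots,x_n$ gives each node $j$ a parent set $\pi_j$ and a table $\theta_j$. The table has one row for each instantiation of $\pi_j$, and that row is a distribution for $x_j$. A complete assignment $v$ has probability $\prod_j\theta_j(v)$, where $\theta_j(v)$ is the entry that $v$ selects. We make the following assumptions throughout.

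1. There are $n\ge2$ variables, each with between 2 and $r$ values. At most $t$ of them, $1\le t\le n$, are hidden in every case. The others are always observed.
2. Each $\pi_j$ is a subset of $\{1,\dots,j-1\}$ of size at most $d$, where $d\ge1$. The parent sets are independent, with priors $\rho_j$.
3. Given the structure, all rows of all tables are independent and uniformly distributed.
4. Given the structure and the tables, the $m\ge2$ cases are independent draws from the network.

We say that the structure is *given* if every $\rho_j$ is a point mass. In that situation $P(D)$ is the score $P(D\mid B_S)$.

Write $Z_j=(\pi_j,\theta_j)$. The column of $m$ values of $x_j$ is called $D_j$ if $x_j$ is observed and $H_j$ if it is hidden; the other symbol then denotes an empty column. Subscripts such as $D_{\le j}$ collect columns. We write $V$ for a single complete case.

Probabilities refer to the joint distribution of $(Z,D,H)$ unless stated otherwise. Densities of $Z$ are taken relative to its prior, and TV denotes total variation distance. The positive constants $C$ and $c$ may change from line to line. They depend only on $d$ and $r$ unless we say otherwise.

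Researchers have developed efficient non-Bayesian algorithms for mixtures of product distributions [12] and, under rank or genericity conditions, for mixtures of graphical models [2, 19]. These return a fitted model rather than a posterior probability. Posterior sampling has been analyzed for Gaussian mixtures [20, 22]. Finite-sample bounds for sequential Monte Carlo, such as [18], require bounds on the mixing times of Markov chains. The method studied here uses no Markov chain moves.

## 3. An Example

Cooper's running example has a disease, a hidden intermediate state caused by the disease, and two symptoms caused by the hidden state. All the variables are binary, so there are at most eight groups of cases.

Now give the hidden state 50 symptoms, and take 1000 cases. Under Assumption 3, two cases agree on a symptom with probability $2/3$ if they share their hidden value, and with probability $1/2$ otherwise. Given the hidden values, these events are independent across symptoms. The probability that some two cases coincide is therefore at most
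$$\binom{1000}{2}(2/3)^{50}<0.001 .$$
On almost every database, grouping leaves all $2^{1000}$ terms of the exhaustive sum.

The additional symptoms do, however, make the hidden state easier to infer. We will use this fact to bound the cost of the computation.

## 4. Previous Results

### 4.1 Results for Complete Data

**Theorem 1** (Cooper and Herskovits [8]) If no variable is hidden, then $P(D\mid B_S)$ is a product with one factor for each row of each table. A row with $k$ entries, whose values occur $N_1,\dots,N_k$ times with total $N$, contributes
$$\frac{(k-1)!}{(N+k-1)!}\,N_1!\cdots N_k!\,. \tag{1}$$
□

With complete data the likelihood factorizes over the nodes, so $Z_1,\dots,Z_n$ remain independent in the posterior. This makes averaging over structures efficient when the order is given [4].

The posterior density of a row is $\binom{N+k-1}{k-1}$ times a multinomial probability. Put $q=r^{d+1}$. It follows that, given complete data and $\pi_j$,
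$$\text{the posterior density of }\theta_j\text{ is at most }(m+1)^q. \tag{2}$$

### 4.2 Results for Hidden Variables

For one hidden variable, Cooper's method takes time $O(mn^2r\,(m/u+r-1)^{u(r-1)})$. Hidden variables with overlapping blankets are merged, which can replace $r$ by $r^t$.

For mixture models, Fearnhead [11] and Lin, Sturmfels and Xu [17] sum over sufficient statistics instead. The degree of their polynomials still grows with the number of variables. Large-sample approximations [6, 23] concern a fixed network as $m$ grows. Structural EM [13] searches over structures without a guarantee of approximating the posterior.

### 4.3 Standard Inequalities

We will use five facts.

**(F1)** If $Y$ has density $p$ and $p'$ is another density, then $E[p'(Y)/p(Y)]\le1$. Hence $p'(Y)\le p(Y)/\eta$ except with probability $\eta$. The same holds for conditional densities.

**(F2)** If $Y$ has distribution $p$, then $E(1-p'(Y)/p(Y))^+=\mathrm{TV}(p,p')$. Hence both $P(p(Y)>2p'(Y))$ and $E\min\{1,\log^+(p(Y)/p'(Y))\}$ are at most $2\,\mathrm{TV}(p,p')$.

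**(F3)** Let $\beta_j$ be the least entry of $\theta_j$, and let $\beta(B)=\prod_{j\in B}\beta_j$. Given the structure, $P(\beta_j\le\tau)\le C\tau$. Thus $E\beta_j^{-1/2}\le C$, and Markov's inequality gives $P(\beta(B)\le\tau)\le C^{|B|}\tau^{1/2}$.

**(F4)** For fixed tables, $P(V_B=y)$ is at least the minimum of $\prod_{l\in B}\theta_l(v)$ over the assignments $v$ that extend $y$. The reason is that the product of the remaining factors sums to one. In particular, $P(V_B=y)\ge\beta(B)$.

**(F5)** (Brudnyi and Ganzburg [3]) Let $Y$ be uniform on a convex body in $\mathbb R^k$, and let $f\ne0$ be a polynomial of degree at most $l$. Then $P(|f(Y)|\le\tau\sup|f|)\le4k\tau^{1/l}$, where the supremum is over the body.

## 5. A Method That Adds One Variable at a Time

### 5.1 Application to the Example

We keep a population of partial networks, called particles. To add a symptom, we extend each particle with a random table, weight it by how well it predicts that symptom's column, and resample. A single table can be guessed accurately enough with probability $m^{-C}$. The difficulty is that a particle that fits the columns seen so far may be refuted by later columns.

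Later columns can tell us no more about the earlier tables than the hidden column would. The first few tables are not determined by the data seen when they are added, and the hidden column supplies $O(\log m)$ information about each of them. Once those tables are fixed, every later table can be estimated to accuracy of order $m^{-1/2}$ without the hidden column. Moreover, after $\ell$ symptoms the hidden values can be guessed with error rate $e^{-c\ell}$.

The further contributions therefore decrease geometrically, and the total is $O(\log m)$ however many symptoms there are. Sections 5.2 to 5.4 make this argument precise for general networks.

### 5.2 The General Method

Let $L_i(z)=P(D_{\le i}\mid Z_{\le i}=z_{\le i})$ and $L_0=1$. The method, which we call SEQ, starts with the point mass $\nu_0$ on the empty network. For $i=1,\dots,n$ it performs three steps.

1. Independently for $k=1,\dots,M$, draw a partial network from $\nu_{i-1}$ and append a draw of $Z_i$ from its prior. Call the result $z^k$.
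2. Compute the weights $w_k=L_i(z^k)/L_{i-1}(z^k)$ and their mean $\bar w_i$.
3. Let $\nu_i$ give each $z^k$ probability proportional to $w_k$.

SEQ returns the estimate $\hat P=\prod_i\bar w_i$ and one network drawn from $\nu_n$.

This is the bootstrap filter [16]. The next theorem combines its standard martingale decomposition [9] with a truncation of the kind that Chatterjee and Diaconis [5] use for importance sampling. Define
$$R_i=\frac{P(D_{\ge i}\mid D_{<i},Z_{\le i})}{P(D_{\ge i}\mid D_{<i})}=\frac{p(Z_{\le i}\mid D)}{p(Z_{<i}\mid D_{<i})}.$$
The second form follows from Bayes' rule, because $Z_i$ is independent of $(Z_{<i},D_{<i})$.

**Theorem 2** For every database $D$ and every $K>0$,
$$E\left|\frac{\hat P}{P(D)}-1\right|\le n\sqrt{K/M}+2\,P\big(\max_iR_i>K\mid D\big), \tag{3}$$
where the expectation is over the random choices of SEQ. The total variation distance between the distribution of the returned network and the posterior of $Z$ is at most the left side of (3).

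**Proof** Let $\Gamma_i=\bar w_1\cdots\bar w_i\,\nu_i$, and let $w=L_i/L_{i-1}$. Given the first $i-1$ rounds, $\Gamma_i(f)$ is $\Gamma_{i-1}(1)$ times an average of $M$ independent copies of $wf$. By induction,
$$E\,\Gamma_i(f)=E_{\rm prior}[L_if]. \tag{4}$$

Let $\Omega$ be the set of networks for which every $R_i\le K$. Define
$$\psi_i(z_{\le i})=E_{\rm prior}[1_\Omega L_n\mid z_{\le i}]\,/\,L_i .$$
The average of $w\psi_i$ over $Z_i$ is $\psi_{i-1}$. Hence $\Gamma_i(\psi_i)$ is a martingale. It starts at $P(D)P(\Omega\mid D)$ and ends at $\Gamma_n(\Omega)$.

The function $\psi_i$ vanishes unless $R_i\le K$, so $0\le w\psi_i\le KP(D)/P(D_{<i})$. The conditional variance of the $i$th increment is therefore at most
$$\frac{K\,P(D)}{M\,P(D_{<i})}\;\Gamma_{i-1}(1)\,\Gamma_{i-1}(\psi_{i-1}).$$
By (4), $E\Gamma_{i-1}(1)=P(D_{<i})$ and $E\Gamma_{i-1}(\psi_{i-1})\le P(D)$. The Cauchy–Schwarz inequality now bounds the mean absolute increment by $P(D)\sqrt{K/M}$. Also, $E\Gamma_n(\Omega^c)=P(D)P(\Omega^c\mid D)$. Since $\hat P=\Gamma_n(\Omega)+\Gamma_n(\Omega^c)$, inequality (3) follows.

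Finally, the returned network lies in a set $\mathcal A$ with probability $E\nu_n(\mathcal A)$. By (4), the posterior probability of $\mathcal A$ is $E[\nu_n(\mathcal A)\hat P/P(D)]$. These two numbers differ by at most the left side of (3). □

### 5.3 The Information in the Hidden Values

We now bound the ratios $R_i$. The comparison of complete and incomplete data that we use is related to the missing information principle of Orchard and Woodbury [21].

The *count* of a hidden node at $j$ is the number of its observed children that precede $j$. The *rank* $\sigma_j$ of an observed node $j$ is the least count at $j$ among its hidden parents, or $\infty$ if it has none. Hidden nodes have rank 0. An observed node of finite rank $\sigma$ is the $(\sigma+1)$st observed child of some hidden node. Thus
$$\text{at most }2t\text{ nodes have any given finite rank.} \tag{5}$$

Fix $0<\varepsilon\le1/2$ and put
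$$b=d+dr,\qquad s_0=\lceil C_1\log(t/\varepsilon)\rceil,\qquad s=\lceil C_1\log(mt/\varepsilon)\rceil .$$
Here $C_1\ge1$ is a sufficiently large constant; in particular, $s_0\ge b$.

Node $j$ is *active* if $\sigma_j<s$. Let $W_j=\pi_j$ if $j$ is active, and let $W_j=\bot$ otherwise. Put $Y_j=(D_{\le j},Z_{<j},W_j)$. For an active node, $Y_j$ determines both $\pi_j$ and $\sigma_j$.

Let $\mu_j$ be the distribution of $H_{\le j}$ given $(D_{\le j},Z_{\le j})$. Let $\bar\mu_j=E[\mu_j\mid Y_j]$ be its distribution given $Y_j$. Define
$$\lambda_j=-\log P(W_j\mid D_{\le j},Z_{<j}),\qquad
\kappa_j=\log\frac{\mu_j(H_{\le j})}{\bar\mu_j(H_{\le j})}=\log\frac{p(Z_j\mid Y_j,H_{\le j})}{p(Z_j\mid Y_j)} .$$
The term $\lambda_j$ measures uncertainty about the arcs that matter, and it vanishes when the structure is given. The term $\kappa_j$ measures what the hidden values add about node $j$ once those arcs are known.

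**Lemma 1** Let $J=1$ if the structure is given, and let $J=n^{d+1}/\varepsilon$ otherwise. With probability at least $1-3\varepsilon$,
$$\max_iR_i\le J\,(n/\varepsilon)^2\,(m+1)^q\exp\Big(\sum_j\lambda_j+\sum_j\kappa_j^+\Big).$$

**Proof** Put
$$f_j=p(Z_j\mid D_{\le j},H_{\le j},Z_{<j}),\qquad g_j=p(Z_j\mid D_{\le j},Z_{<j}).$$
The complete-data likelihood factorizes, so $p(Z_{\le i}\mid D,H)=\prod_{j\le i}f_j$. For fixed $D_{<i}$, the product $\prod_{j<i}g_j$ is a density in $Z_{<i}$. Apply (F1) twice for each $i$. Except with probability $2\varepsilon$, every $i$ satisfies
$$p(Z_{\le i}\mid D)\le\frac n\varepsilon\prod_{j\le i}f_j,\qquad \prod_{j<i}g_j\le\frac n\varepsilon\,p(Z_{<i}\mid D_{<i}).$$
Then $R_i\le(n/\varepsilon)^2f_i\prod_{j<i}(f_j/g_j)$.

Since $W_j$ is a function of $Z_{\le j}$,
$$f_j/g_j=P(W_j\mid D_{\le j},H_{\le j},Z_{<j})\,e^{\lambda_j+\kappa_j}\le e^{\lambda_j+\kappa_j}.$$
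By (2), $f_i\le(m+1)^q/\rho_i(\pi_i)$. A node has at most $n^d$ possible parent sets. Hence $\rho_i(\pi_i)\ge1/J$ for all $i$, except with probability $\varepsilon$. □

The next lemma shows that a hidden variable with many children is nearly observed, whatever other parents those children have.

**Lemma 2** Fix the structure, a hidden node $g$, and $\ell$ of its observed children. There is a guess for $V_g$, computed from the tables and values of those children, that is wrong with probability at most $re^{-c_0\ell}$, where $c_0=r^{-2d}/18$. The probability is over the tables and one case.

**Proof** For a child $l$ and a value $h$ of $g$, let $\bar\theta_l(h)$ be the average of the entries for the value $V_l$ over all rows in which $g$ has value $h$. Guess the $h$ that maximizes $\sum_l\bar\theta_l(h)$.

Condition on the complete case $V$. The rows remain independent. If $l$ has $k$ values, then the entry for $V_l$ has mean $2/(k+1)$ in the row that the case used, and mean $1/k$ in every other row. For $h\ne V_g$, the differences $\bar\theta_l(V_g)-\bar\theta_l(h)$ are thus independent, lie in $[-1,1]$, and have means at least $r^{-d}/3$. Hoeffding's inequality and a union bound over $h$ finish the proof. □

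A few children do not reveal a hidden value, but they do let us solve linear equations for probabilities that involve it. Grouping observed variables to obtain an invertible matrix is a familiar step in identifiability proofs [1, 15, 19]. We need a quantitative version that permits arbitrary arcs among the children.

Let $G$ be a set of at most $2d$ hidden nodes. An *anchor set* for $G$ is a disjoint union $A=\bigcup_{g\in G}A_g$, where $A_g$ consists of $r$ observed children of $g$. For an assignment $h$ to $G$, define an assignment $\mathrm{code}(h)$ to $A$ as follows. The $k$th member of $A_g$ takes its first value if $g$ has its $k$th value, and takes its second value otherwise.

**Lemma 3** Let $O$ be a set of nodes disjoint from $A\cup G$, and let $y$ be an assignment to $O$. Let the tables of $A$ be drawn from their prior, and fix all other tables, allowing zero entries. Define the square matrix
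$$N[h',h]=P\big(V_A=\mathrm{code}(h'),\,V_O=y,\,V_G=h\mid\text{tables}\big).$$
For $0<\tau\le1$, with probability at least $1-C\tau^c$, every vector $w$ satisfies
$$\|Nw\|_\infty\ge\tau\,\beta(O\cup G)^{C}\,\|w\|_\infty .$$

**Proof** If $G$ is empty, this is (F4). We may also assume that $\beta(O\cup G)>0$. The matrix has order $k\le r^{2d}$. Its determinant is a polynomial of bounded degree in the boundedly many free entries of the tables of $A$.

Consider the deterministic tables that force $V_A=\mathrm{code}(V_G)$. For them $N$ is diagonal, and by (F4) its diagonal entries are at least $\beta(O\cup G)$. Hence $\sup|\det N|\ge\beta(O\cup G)^k$.

By (F5), $|\det N|\ge k!\,\tau\,\beta(O\cup G)^k$ except with probability $C\tau^c$. The entries of $N$ lie in $[0,1]$, so Cramer's rule gives $\|w\|_\infty\le k!\,\|Nw\|_\infty/|\det N|$. □

**Lemma 4** Fix a structure in which $b\le\sigma_j<\infty$. There is an estimate $\hat\theta$, computed from $(D_{\le j},Z_{<j},\pi_j)$, such that for every $\gamma\ge1$, with probability at least $1-C\gamma^{-c}$,
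$$\|\hat\theta-\theta_j\|_\infty\le\gamma/\sqrt m\qquad\text{and}\qquad\beta_j\ge1/\gamma .$$

**Proof** Let $G$ and $O$ be the hidden and the observed parents of $j$. Since $\sigma_j\ge d+dr$, we can choose an anchor set $A$ for $G$ that precedes $j$ and avoids $O$. Let $N_y$ be the matrix of Lemma 3 for the assignment $y$ to $O$. It is determined by $Z_{<j}$. Given the tables, every value $v$ of $x_j$ satisfies
$$P(V_A=\mathrm{code}(h'),V_O=y,V_j=v)=\sum_hN_y[h',h]\,\theta_j(v\mid y,h).$$
Replace the left sides by their frequencies in the database, and solve for $\hat\theta$.

By Lemma 3 and (F3), every $N_y^{-1}$ has norm at most $\sqrt\gamma$, except with probability $C\gamma^{-c}$. By Chebyshev's inequality, all the frequencies are accurate to $\sqrt{\gamma/m}$, except with probability $C/\gamma$. The bound on $\beta_j$ follows from (F3). □

The main estimate below does not involve $n$.

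**Theorem 3** Under Assumptions 1–4, with probability at least $1-\varepsilon$,
$$\sum_j\kappa_j^+\le Ct\big(\log m+\log^2(t/\varepsilon)\big).$$

**Proof** We first give two approximations to $\mu_j$ for an observed node $j$. Let $G$ be the set of its hidden parents. In each case, guess the values of $G$ by Lemma 2, using the children that precede $j$. Let $\omega\le m$ be the expected number, under $\mu_j$, of cases in which the guess is wrong. Then
$$E[\omega\mid\text{structure}]\le drm\,e^{-c_0\sigma_j}. \tag{6}$$

The first approximation ignores node $j$. Let $\mu^0$ be the distribution of $H_{<j}$ given $(D_{<j},Z_{<j})$. Both $\mu^0$ and $\mu_j$ are products over the cases. Within a case, they have the same conditional distribution given the values of $G$. Their distance in that case is therefore at most the sum of the probabilities that they give to a wrong guess. Summing over the cases gives
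$$E[\mathrm{TV}(\mu_j,\mu^0)\mid\text{structure}]\le2drm\,e^{-c_0\sigma_j}. \tag{7}$$
When $\sigma_j=\infty$, the two distributions are equal.

The second approximation perturbs the table. For a positive array $\theta'$, let $\mu^{\theta'}$ be computed like $\mu_j$, with $\theta'$ in place of $\theta_j$. For other arrays let $\mu^{\theta'}=\mu^0$. We claim that, for $\delta\le1/2$,
$$\|\theta'-\theta_j\|_\infty\le\delta\beta_j\quad\Longrightarrow\quad\mathrm{TV}(\mu_j,\mu^{\theta'})\le9\delta\sqrt\omega. \tag{8}$$
Within one case, $\mu^{\theta'}$ is proportional to $\xi\mu_j$, where $\xi$ is the ratio $\theta'/\theta_j$ rescaled to equal 1 at the guess. We have $\xi\ge1/3$ and $|\xi-1|\le4\delta$. The $\chi^2$ divergence, $\mathrm{Var}\,\xi/(E\xi)^2$, is thus at most $144\delta^2$ times the probability of a wrong guess. The Kullback–Leibler divergence is at most the $\chi^2$ divergence and is additive over cases. Pinsker's inequality gives (8).

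Put $\eta=\varepsilon/(80ts_0)$. We divide the nodes into three groups.

*Ranks below $b$.* Condition on $\sigma_j=\sigma<b$. The node is active, so $Y_j$ fixes its parent set. Relative to the uniform distribution, the density of $\theta_j$ given $(Y_j,H_{\le j})$ is at most $(m+1)^q$, by (2). Its density given $Y_j$ is at least $\eta$ except with probability $\eta$, by (F1). Outside that exception,
$$\kappa_j\le q\log(m+1)+\log(1/\eta).$$

*Ranks from $b$ to $s_0-1$.* Condition on $\sigma_j=\sigma$ in this range. Choose $\gamma=\eta^{-C}$ so that Lemma 4 fails with probability at most $\eta$. Form a grid centered at $\hat\theta$, with radius $\gamma/\sqrt m$ and spacing $\eta/(\gamma\sqrt m)$ in each coordinate. It has at most $(3\gamma^2/\eta)^q$ points.

When Lemma 4 succeeds, some grid point $\theta'$ satisfies the hypothesis of (8) with $\delta=\eta/\sqrt m$. Then $\mathrm{TV}(\mu_j,\mu^{\theta'})\le9\eta$. By (F2), $\mu_j(H_{\le j})\le2\mu^{\theta'}(H_{\le j})$ except with probability $18\eta$.

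The average of $\mu^{\theta'}$ over the whole grid is a distribution determined by $Y_j$. By (F1), its value at $H_{\le j}$ is at most $\bar\mu_j(H_{\le j})/\eta$ except with probability $\eta$. Thus, except with probability $20\eta$ in all,
$$\kappa_j\le\log\big(2(3\gamma^2/\eta)^q/\eta\big)\le C\log(1/\eta).$$

By (5), the probability of any exception in the first two groups is at most $2ts_0\cdot20\eta=\varepsilon/2$. Since $\log(1/\eta)\le C\log(t/\varepsilon)$, these groups otherwise contribute at most $Ct(\log m+\log^2(t/\varepsilon))$.

*Ranks at least $s_0$.* Suppose that an event $\mathcal E$ and a distribution $\mu'$ are both determined by $Y_j$. By (F2), the triangle inequality and convexity,
$$E[1_{\mathcal E}\min(1,\kappa_j^+)]\le2E[1_{\mathcal E}\mathrm{TV}(\mu_j,\bar\mu_j)]\le4E[1_{\mathcal E}\mathrm{TV}(\mu_j,\mu')]. \tag{9}$$

For $s_0\le\sigma<s$, take $\mathcal E=\{\sigma_j=\sigma\}$ and $\gamma=e^{c_0\sigma/8}$. If $m\ge4\gamma^4$, take $\mu'=\mu^{\hat\theta}$. Lemma 4, together with (6) and with (8) for $\delta=\gamma^2/\sqrt m$, bounds the mean distance given $\mathcal E$ by $C\gamma^{-c}+C\gamma^{-2}$. If $m<4\gamma^4$, take $\mu'=\mu^0$; then (7) gives the bound $C\gamma^{-4}$. In both situations the bound is at most $Ce^{-c\sigma}$.

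For the remaining ranks, take $\mathcal E=\{W_j=\bot\}$ and $\mu'=\mu^0$, and use (7). Summing (9) with the help of (5), we obtain
$$E\sum_{j:\,\sigma_j\ge s_0}\min(1,\kappa_j^+)\le Ct\,\big(e^{-cs_0}+me^{-c_0s}\big).$$
The constants here do not depend on $C_1$, so the right side is at most $\varepsilon/2$ when $C_1$ is large. By Markov's inequality, the third group contributes less than 1 except with probability $\varepsilon/2$. □

### 5.4 Unknown Parent Sets

It remains to bound $\sum_j\lambda_j$. A *predictor* is a rule that guesses each $W_j$ from $(D_{\le j},Z_{<j})$. Predictors are used only in the analysis.

**Lemma 5** Let $k$ be the random number of mistakes made by a predictor. With probability at least $1-\varepsilon$,
$$\sum_j\lambda_j\le\log(4/\varepsilon)+k\log(2n^{d+1}).$$

**Proof** Let $p_j$ put mass $1-1/n$ on the prediction and spread mass $1/n$ evenly over the at most $2n^d$ possible values of $W_j$. Then $\prod_jp_j(W_j)\ge\frac14(2n^{d+1})^{-k}$.

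In the product $\prod_jp_j(W_j)e^{\lambda_j}$, the factors before the $j$th are functions of $(D_{\le j},Z_{<j})$. Given these variables, the $j$th factor has mean at most 1. The product therefore has mean at most 1, and Markov's inequality applies. □

The predictor that always answers $\bot$ makes at most $2ts$ mistakes. This yields only a quasi-polynomial bound. For a polynomial bound we need a constant number of mistakes. The obstacle is that, among many observed nodes, some may be nearly deterministic and may together imitate a hidden parent.

**Lemma 6** Suppose that $n\le m^a$ and $m\ge1/\varepsilon$. There is a predictor that makes at most $C$ mistakes with probability at least $1-Cm^{-c}$. Here $C$ and $c$ depend only on $a,t,d,r$.

**Proof** In this proof $C$ and $c$ may depend on $a$ and $t$ as well, and we may assume that $m$ is large. Call an event *likely* if it fails with probability at most $Cm^{-c}$. We have $\log m\le s\le C\log m$, so there are $O(\log m)$ active nodes.

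Two constants $C_2$ and $C_3$, which depend only on $t,d,r$, are fixed in (iv) and (v) below. In terms of them, put
$$C_4=C_2+C_3+1,\qquad\Lambda=\frac{4(C_4+1)}{c_0},\qquad\alpha_0=\frac1{10C_4},\qquad\alpha=\frac{\alpha_0\Lambda^{-t-1}}{d+1},$$
$$k_0=\lceil2(ad+1)/\alpha\rceil,\qquad b_0=d+k_0d^{k_0},\qquad b'=b_0+2dr .$$
We show that it is likely that the predictor below is correct at every node of rank at least $b'$. By (5), this proves the lemma.

*The predictor.* Let $j$ be observed, and let $X$ be the observed values that precede $j$ in one case. Conditional expectations and $L^2$ norms for a single case are taken with the tables fixed.

For a possible parent set $\pi'$ and a function $f$ of $V_{\pi'}$ with values in $[0,1]$, predict the indicator of $\{V_j=1\}$ by $E[f(V_{\pi'})\mid X]$. Here 1 denotes the first value of $x_j$. Say that $\pi'$ *fits* if, for some $f$, the mean squared error on the database is within $2m^{-1/3}$ of the least error over all pairs $(\pi',f)$.

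Call $\pi'$ *inactive* if it would give $j$ rank at least $s$. Call it *eligible* if it would give $j$ rank at least $b'$ and each member $l$ has $\beta_l\ge m^{-\alpha}$. The predictor answers $\bot$ if an inactive set fits. Otherwise it answers with a smallest eligible set that fits. At hidden nodes, or when there is no such set, its answer is arbitrary.

Apply Hoeffding's inequality to a grid of functions $f$ with spacing $1/m$. It is likely that every empirical error, at every node, is within $m^{-1/3}$ of its mean. That mean equals a constant plus $\|E[\Delta\mid X]\|_2^2$, where
$$\Delta=\theta_j(1\mid V_{\pi_j})-f(V_{\pi'}).$$
Consequently the true parent set fits, and every set that fits has an $f$ with
$$\|E[\Delta\mid X]\|_2^2\le4m^{-1/3}. \tag{10}$$
In particular, the predictor is correct at every node that is not active.

Now let $b'\le\sigma_j<s$. A *rival* is an inactive or eligible set that does not contain $\pi_j$. Every inactive set is a rival. It suffices to show that $\pi_j$ is eligible and that no rival satisfies (10).

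*Likely events.* Condition on the structure. For a set $T$ of nodes, let $T_k$ be the set of nodes whose shortest directed path into $T$ has length $k$, so that $T_0=T$. The following three events are likely.

(i) For every $T$ with $|T|\le d$, there is a $k<k_0$ with $\beta(T_k)\ge m^{-\alpha}$.

(ii) Every active node $l$, and every parent $l$ of an active node, has $\beta_l\ge m^{-\alpha/b_0}$.

(iii) In the table of an active node, the first entries of any two rows differ by at least $m^{-\alpha}$.

For (i), the layers $T_k$ are disjoint and of bounded size. By independence and (F3), a given $T$ fails with probability at most $Cm^{-\alpha k_0/2}\le Cm^{-ad-1}$, and there are $O(m^{ad})$ sets $T$. Events (ii) and (iii) follow from union bounds over $O(\log m)$ tables. By (ii), $\pi_j$ is eligible.

From here on, consider only the nodes that precede $j$. One of the $t+1$ intervals
$$\big(\alpha_0\Lambda^{-k-1}\log m,\ \alpha_0\Lambda^{-k}\log m\big],\qquad0\le k\le t,$$
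contains the count of no hidden node. Write this interval as $(\ell,\Lambda\ell]$. Then
$$(d+1)\alpha\log m\le\ell\le\alpha_0\log m. \tag{11}$$

Let $S$ be the set of hidden nodes with count at most $\ell$. Let $F$ consist of $S$ and its children. Let $Q$ consist of the members of $F$ and their parents, with $S$ removed. Then $|F\cup Q|\le2(d+1)t\ell$. Put $\phi(v)=\prod_{l\in F}\theta_l(v)$, which depends only on the values of $S\cup Q$.

The next three events are likely, simultaneously for all the nodes $j$ under consideration.

(iv) $\beta(F\cup Q)\ge e^{-C_2\ell}$. By (F3), this fails with probability at most $e^{-\ell}$ for a suitable $C_2$.

(v) Every matrix $N$ of the following form satisfies $\|Nw\|_\infty\ge e^{-C_3\ell}\|w\|_\infty$ for all $w$. Take a set $G\subseteq S$ of at most $2d$ nodes with counts at least $b'$, a set $B'\subseteq Q$ of at most $b_0$ nodes, and an assignment to $B'$. By a fixed rule, choose an anchor set $A\subseteq Q\setminus B'$ for $G$ and extend the assignment to $Q\setminus A$. Let $N[h',h]$ be the sum of $\phi$ over the values of $S\setminus G$, with $V_A=\mathrm{code}(h')$ and $V_G=h$.

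To verify (v), replace the tables of $Q\setminus F$ by point masses at their assigned values. Then $N$ is the matrix of Lemma 3 with $O=F\setminus(S\cup A)$. Apply that lemma with $\tau=e^{-\ell}$, and use (iv). There are only $(\log m)^{C}$ matrices, so a union bound applies.

(vi) Given the tables, the guesses of Lemma 2 for the hidden nodes outside $S$ are all correct except with probability $e^{-c_0\Lambda\ell/2}$. These nodes have counts above $\Lambda\ell$, so (vi) follows from Markov's inequality.

Assume (i)–(vi), and fix a rival $\pi'$ and a function $f$.

*Step 1.* We find a set $B\supseteq\pi_j\cup\pi'$ of at most $b_0$ nodes, and an assignment $y$ to $B$, such that
$$|\Delta(y)|\ge\tfrac12m^{-\alpha},\qquad\prod_{l\in B}\theta_l(v)\ge c\,m^{-2d\alpha}\ \text{ for every }v\text{ extending }y. \tag{12}$$
It is enough to find two assignments that satisfy the second inequality and differ only at one node $z\in\pi_j\setminus\pi'$. By (iii), one of them then satisfies the first inequality.

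If $\pi'$ is eligible, take $B=\pi_j\cup\pi'$. Every assignment to $B$ satisfies the second inequality.

If $\pi'$ is inactive, let $z$ be a hidden parent of $j$ with count below $s$. Then $z\notin\pi'$, and every child of $z$ that precedes $j$ is active. Take $k$ from (i) for $T=\pi'$, and put $B=\pi_j\cup T_0\cup\dots\cup T_k$. Let $I$ consist of the nodes of $T_0\cup\dots\cup T_{k-1}$ that are neither in $\pi_j$ nor children of $z$. All parents of nodes in $I$ lie in $B$.

Assign $B\setminus I$ arbitrarily. Then give each node of $I$, in order, its most probable value given its parents. The factors of $I$ have product at least $r^{-b_0}$, and changing the value of $z$ does not affect them. By (i) and (ii), the other factors of $B$ always have product at least $m^{-2\alpha}$. This proves (12).

*Step 2.* Let $U$ denote the values of all nodes outside $S$. Given $U$, the distribution of $V_S$ is proportional to $\phi$, with a normalizing sum that is at most 1.

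Apply (v) with $G=S\cap(\pi_j\cup\pi')$, with $B'=B\cap Q$, and with the assignment that $y$ gives to $B'$. Let $w(h)$ be the value of $\Delta$ at $y$ after the values of $G$ are replaced by $h$. By (12), some $h'$ satisfies
$$|(Nw)(h')|\ge\tfrac12m^{-\alpha}e^{-C_3\ell}.$$

Consider the event that $V$ agrees with $y$ on $B\setminus S$, with $\mathrm{code}(h')$ on $A$, and with the chosen assignment on $Q\setminus A$. This event is determined by $U$, and on it $|E[\Delta\mid U]|\ge|(Nw)(h')|$. Apply (F4) to $B\cup Q$. By (12) and (iv), the event has probability at least $c\,m^{-2d\alpha}e^{-C_2\ell}$. Using (11), we obtain
$$\|E[\Delta\mid U]\|_2\ge c\,m^{-(d+1)\alpha}e^{-(C_2+C_3)\ell}\ge c\,e^{-C_4\ell}.$$

*Step 3.* In $E[\Delta\mid U]$, replace the hidden values by their guesses. The result is a function of $X$. Since $|\Delta|\le1$, event (vi) shows that its $L^2$ distance from $E[\Delta\mid U]$ is at most $2e^{-c_0\Lambda\ell/4}=2e^{-(C_4+1)\ell}$. The function of $X$ closest to $E[\Delta\mid U]$ is $E[\Delta\mid X]$. Therefore, by (11),
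$$\|E[\Delta\mid X]\|_2\ge c\,e^{-C_4\ell}-2e^{-(C_4+1)\ell}\ge\tfrac c2\,m^{-1/10}.$$
For large $m$ this contradicts (10). Hence no rival fits. □

### 5.5 Computational Time Complexity

We count arithmetic operations on real numbers and draws of uniform random numbers.

Each particle stores, for every case and every assignment to the hidden variables introduced so far, the product of its table entries. Copying and updating this array takes $O(mr^t)$ operations. Earlier tables are kept through pointers, and a round of resampling takes $O(M)$ operations. Thus SEQ uses $O(nMmr^t)$ operations after reading the priors.

**Theorem 4** Let Assumptions 1–4 hold, and let $0<\varepsilon\le1/2$. Let $D$ be generated by the model. With a suitable $M$, SEQ satisfies
$$E\left|\frac{\hat P}{P(D)}-1\right|\le\varepsilon,$$
where the expectation is over $D$ and the choices of SEQ. Also, the distribution of the returned network is within total variation distance $\varepsilon$ of the posterior, on average over $D$. The number of operations is at most:

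(a) $n^5m^{Ct}\exp(Ct\log^2(t/\varepsilon))$ if the structure is given, where $C=C(d,r)$;

(b) $m^C\exp(C\log^2(1/\varepsilon))$ for arbitrary priors $\rho_j$ if $n\le m^a$, where $C=C(a,t,d,r)$;

(c) $\exp(Ct\log^2(nm/\varepsilon))$ for arbitrary priors $\rho_j$ and arbitrary $n$ and $m$, where $C=C(d,r)$.

**Proof** In each part we find a number $K$ with $P(\max_iR_i>K)\le6\varepsilon$. Take $M=\lceil Kn^2/\varepsilon^2\rceil$ and average (3) over $D$. Both errors are then at most $13\varepsilon$, and replacing $\varepsilon$ by $\varepsilon/13$ changes only the constants. By Lemma 1 and Theorem 3, it remains to bound $\sum_j\lambda_j$ outside an event of probability $2\varepsilon$.

(a) Every $\lambda_j$ is zero and $J=1$. We may take $K=n^2m^{Ct}\exp(Ct\log^2(t/\varepsilon))$.

(b) Choose $C_5\ge1$ so that the failure probability in Lemma 6 is at most $\varepsilon$ whenever $m\ge\varepsilon^{-C_5}$. For such $m$, Lemmas 5 and 6 give $\sum_j\lambda_j\le C\log m$. For smaller $m$, both $\log n$ and $s$ are $O(\log(1/\varepsilon))$. The predictor that always answers $\bot$ then gives $\sum_j\lambda_j\le C\log^2(1/\varepsilon)$.

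(c) The predictor that always answers $\bot$ gives
$$\sum_j\lambda_j\le\log(4/\varepsilon)+2ts\log(2n^{d+1})\le Ct\log^2(nm/\varepsilon).$$
□

Theorem 4 does not promise an accurate score for a model that did not generate the data. The next result shows that it nevertheless suffices for comparing hypotheses, which is the task that Cooper emphasized.

**Corollary 1** Consider finitely many hypotheses about the same observed variables, each satisfying Assumptions 1–4, with prior probabilities $p_k$. Let $D$ be generated from their mixture. Run SEQ for each hypothesis as in Theorem 4, and normalize the numbers $p_k\hat P_k$. The result is within expected total variation distance $\varepsilon$ of the posterior over the hypotheses.

**Proof** Let $P_k(D)$ be the probability of $D$ under hypothesis $k$, and let $P(D)=\sum_kp_kP_k(D)$. The distance is at most $\sum_kp_k|\hat P_k-P_k(D)|/P(D)$. The expectation of this quantity is
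$$\sum_kp_k\sum_DP_k(D)\,E\left|\frac{\hat P_k}{P_k(D)}-1\right|\le\varepsilon .$$
□

Fix an order of the observed variables. There are at most $(nr+1)^t$ ways to insert up to $t$ hidden variables into it and to choose their numbers of values. Treat each way as a hypothesis, with its own priors on parent sets. If $n\le m^a$, then Corollary 1 and Theorem 4(b) estimate the posterior over these choices, with all arcs and parameters averaged out. The time is polynomial for fixed $a,t,d,r$, and its degree does not depend on $\varepsilon$.

## 6. Results on Arbitrary Databases

Worst-case hardness is known for posterior sampling in related latent-variable models [24]. We give a direct reduction for the score used here.

**Theorem 5** It is NP-hard to approximate $P(D\mid B_S)$ within a factor of 2, even if all variables are binary, every node has at most two parents, and only one variable is hidden.

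**Proof** We reduce from maximum cut in simple graphs, which is NP-hard [14]. Given a graph with $v$ vertices and $k$ edges, create $v^4$ cases for each vertex, so that $m=v^5$. Let $h$ be a hidden root.

For each edge, add an observed root, called its gate, that equals 1 exactly on the cases of the two endpoints. Also add $v$ observed nodes whose parents are $h$ and this gate. Each of them equals 1 exactly on the cases of the first endpoint.

Fix a completion of the hidden column. Let $p_i$ be the fraction of the cases of vertex $i$ in which $h=1$. For an edge $e$, let $\Phi_e(p)$ be the empirical conditional entropy, in bits, of the endpoint given $h$, among the $2v^4$ cases of its endpoints.

Conditional entropy is concave in the joint distribution, so $\Phi_e$ is concave in $p$. At a point $p\in\{0,1\}^v$, it is 0 if the edge is cut and 1 otherwise. The minimum of $\sum_e\Phi_e$ over all completions is therefore the least possible number $k^*$ of uncut edges.

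For a binary row with $N$ cases and empirical entropy $\Phi$, the factor (1) lies between $2^{-N\Phi}/(N+1)$ and $2^{-N\Phi}$. Each child for the edge $e$ has four rows, and the two rows in which its gate is 0 have entropy zero. The child thus contributes between $2^{-2v^4\Phi_e}(m+1)^{-4}$ and $2^{-2v^4\Phi_e}$. The factors of $h$ sum to one over the completions, and each is at least $2^{-m}/(m+1)$.

Let $P^*$ be the score divided by the factors of the gates, which are easy to compute. Then
$$2mk^*\le-\log_2P^*\le2mk^*+m+(4kv+1)\log_2(m+1).$$
The last term is $o(m)$. For large $v$, an approximation within a factor of 2 therefore determines $k^*$. □

## 7. Extensions and Open Problems

Our guarantees tolerate a limited mismatch between the data and the prior. If every database has true probability at most $\gamma P(D)$, then the mean errors in Theorem 4 are at most $\gamma\varepsilon$. We have not proved a guarantee for every fixed choice of the generating parameters.

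The dependence on $1/\varepsilon$ is quasi-polynomial. The running times in Theorem 4(a) and (b) remain polynomial for fixed $t$ when $\varepsilon$ is as small as $\exp(-\sqrt{\log(nm)})$. We do not know whether time polynomial in $1/\varepsilon$ is possible.

For unknown structures, the condition $n\le m^a$ lets Lemma 6 exclude all rival parent sets at once. Without that condition we have only the quasi-polynomial bound of Theorem 4(c). Corollary 1 handles a polynomially long list of node orders, but not an unrestricted order.

Finally, the degree of the polynomial grows with the number of hidden variables. Some cost of this kind is to be expected, since even approximate inference is hard in the worst case when that number is unrestricted [10]. Theorem 2, however, holds for any number of hidden variables, and it involves only what later columns reveal about earlier nodes. It may therefore also give polynomial bounds for networks that contain many hidden variables, of which only a few have arcs crossing any one point of the order.
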